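# Singular value loop shaping at least order: an exact convex optimization approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a square plant with nonzero determinant, possibly unstable, non minimum phase or strictly proper. It is multiplied on both sides by stable, minimum phase, biproper weights. Each singular value of the shaped plant must stay in its own corridor, while poles and singular vectors are free. When the corridors cover all frequencies and do not overlap, we prove that the existence of a shaped plant of given McMillan degree is *equivalent* to one *finite* system of Linear Matrix Inequalities (LMIs). The weights then follow from two spectral factorizations. The order that is minimized is that of the shaped plant, not that of the weights. If overlap is allowed, the problem is NP-hard, already for $2\times2$ filters. For overlapping corridors that are piecewise constant and bounded, and a biproper $m\times m$ plant without imaginary poles or zeros, the LMIs still reach the least order, once the maximal corridor width in decibels is multiplied by $m$.

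**Keywords** Filter design, $H_\infty$ loop shaping, singular values, McMillan degree, Linear Matrix Inequalities.

## 1 Introduction

### 1.1 Interest of the problem

Rossignol, Scorletti and Fromion [1] showed that a scalar filter with free poles can be designed under magnitude bounds by a finite LMI problem. Their main motivation was the choice of low order weights for $H_\infty$ control.

For a multivariable system, singular values replace the magnitude. The loop shaping procedure of McFarlane and Glover [2] starts by choosing weights $W_1,W_2$ that give the singular values of $W_2GW_1$ a desired shape. It then computes a controller for this shaped plant, of no larger order. Which shapes can be reached at a given order, and how is the least order found?

Three obstacles are absent from the scalar problem. Singular values are irrational functions of the frequency. The McMillan degree is not the degree of a common denominator. Finally, the weights cannot remove the unstable poles and zeros of the plant.

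### 1.2 Review of previous methods

Scalar magnitude design is convex with fixed poles [3] and with free poles [1, 4]. Bounds on the extreme singular values of a loop were treated by closed loop convex optimization in [5], without control of the order. Non-diagonal loop shaping weights were designed in [6, 7] by pointwise computation and curve fitting, and in [8] by convex searches in state space. To our knowledge, none of these methods gives a necessary and sufficient condition at fixed order for a multivariable plant.

The polynomial whose roots are the squared singular values is a known analysis tool; see for instance [9]. Using it for synthesis requires a determinantal representation. Such representations exist for real-rooted polynomials in two variables [10, 11], and for related curves with a degree bound in each variable [12].

The closest construction is that of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [13], who conjugate a companion matrix by a spectral factor of a Bezoutian. We borrow this idea. Our constraints on the coefficients are of the same kind as Mazur's inequality between characteristic polynomials and elementary divisors, whose converse is studied in [14]. These works do not treat singular values under the constraints imposed by a plant.

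### 1.3 Proposed approach and contributions

The decision variable is the characteristic polynomial of $F(j\omega)^*F(j\omega)$, where $F$ is the shaped plant.

1. Theorem 3.1 describes all uniformly separated singular value plots that a plant can be given at a fixed order. The plant and the order impose only *linear* conditions on this polynomial.
2. Theorem 3.2 turns separated corridors covering all frequencies into an equivalent finite LMI problem.
3. Theorem 4.1 shows that separation cannot simply be dropped: the problem becomes NP-hard.
4. Theorem 4.2 handles bounded, piecewise constant, overlapping corridors, for biproper plants without imaginary poles or zeros. It loses tolerance but no order.

For the latter plants and separated corridors, Corollary 5.1 also gives a weight whose own order exceeds the minimum by at most twice the plant order.

### 1.4 Paper outline

Section 2 states the problem. Section 3 solves it for separated corridors, and Section 4 examines overlapping ones. Section 5 contains applications. The longer proofs are in the appendices.

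### 1.5 Notations

All transfer functions are real rational, and $M^\sim(s)=M(-s)^T$. We write $t=\omega^2$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_m$. The *order* is the McMillan degree, and a *stable pole* is a pole in $\operatorname{Re}s<0$.

$\mathcal R$ is the ring of proper stable scalar functions. $\mathcal U$ is the group of $m\times m$ matrices $W$ such that $W$ and $W^{-1}$ have entries in $\mathcal R$. The relation $f\lesssim g$ means that $f/g$ is bounded independently of $\omega$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

Three classical facts are used.

* **(F1)** A square $G$ with $\det G\not\equiv0$ can be written $G=E_2\Delta E_1$, with $E_1,E_2\in\mathcal U$, $\Delta=\operatorname{diag}(\delta_k)$ and $\delta_{k+1}/\delta_k\in\mathcal R$ (Smith–McMillan form [15]).
* **(F2)** If $H=H^\sim$ is positive definite on the imaginary axis, and $H$ and $H^{-1}$ are bounded there, then $H=SS^\sim$ for some $S\in\mathcal U$ [16].
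* **(F3)** The multiplicity of a pole of a matrix is its highest order as a pole of a minor. It is subadditive under products, and unchanged by factors that are analytic and invertible at that point [17].

## 2 Problem statements

### 2.1 Shaped plants

Let $G$ be proper and $m\times m$, with $\det G\not\equiv0$. A *shaped plant* is any $F=W_2GW_1$ with $W_1,W_2\in\mathcal U$. Integrators or extra roll-off, if wanted, are included in $G$ beforehand. The case $G=I$ is pure filter design.

Every shaped plant has the same number $n_u$ of poles in $\operatorname{Re}s\ge0$. Its order is $n_u$ plus its number of stable poles.

After absorbing units of $\mathcal R$ in (F1), we may write
$$\delta_k(s)=\theta_k(s)(1+s)^{\nu_k},\qquad \nu_k\in\mathbb Z,$$
where all finite poles and zeros of $\theta_k$ lie in $\operatorname{Re}s\ge0$. Put $\pi_0=1$ and $\pi_k=\delta_1\cdots\delta_k$.

A finite frequency $\omega\geq0$ is *regular* if $j\omega$ is neither a pole nor a zero of any $\delta_k$. Since the weights and their inverses are bounded, every shaped plant satisfies $\sigma_k(F(j\omega))\asymp|\delta_k(j\omega)|$.

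### 2.2 Corridor constraints

Finitely many closed intervals of positive length, called *bands*, cover $[0,\infty]$. Each band carries bounds
$$L_k=\ell_k|\delta_k|,\qquad U_k=u_k|\delta_k|,\qquad k=1,\dots,m.$$
Here $\ell_k^2$ and $u_k^2$ are rational in $t$, and $0<\ell_k<u_k<\infty$ on the band. The factor $|\delta_k|$ gives the bounds the slopes that every shaped plant must have at imaginary poles and zeros and at infinity.

The corridors are *separated* on a band if $U_{k+1}\le L_k$ there for all $k<m$.

**General problem formulation** *Given $G$, the corridors and an integer $N\ge0$, find a shaped plant $F$ with at most $N$ stable poles such that, for some $\kappa>1$,*
$$\kappa L_k(\omega)\le\sigma_k(F(j\omega))\le U_k(\omega)/\kappa,\qquad k=1,\dots,m,\tag{1}$$
*at every regular frequency of every band, or show that none exists.*

We then say that $F$ *meets* the corridors. For a biproper plant without imaginary poles or zeros, (1) just means $L_k<\sigma_k<U_k$ on the closed bands.

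## 3 Proposed approach for separated corridors

### 3.1 Simplified formulation

Take $G=I$, and let $F$ have order $N$ and pole polynomial $\chi$. Then
$$|\chi(j\omega)|^2\det\big(\lambda I-F(j\omega)^*F(j\omega)\big)=a_0(t)\lambda^m-a_1(t)\lambda^{m-1}+\dots+(-1)^ma_m(t),$$
where every $a_k$ has degree at most $N$. For $m=1$, the polynomials $a_0,a_1$ are the squared magnitudes of the denominator and numerator, as in [1].

This polynomial has a root in each separated corridor exactly when it changes sign across each of them. Once its overall sign is fixed, these conditions are linear in the $a_k$. They also force all $m$ roots to be real.

It remains to show that every such polynomial comes from a filter of order at most $N$. We do this directly for an arbitrary plant.

### 3.2 General formulation

**Parameterization of the singular value plots**

Put $n_0=N$ and $n_k=N+\nu_1+\dots+\nu_k$. Let $\mathcal A_N$ be the vector space of tuples $a=(a_0,\dots,a_m)$ of real polynomials with $\deg a_k\le n_k$, where $a_k=0$ if $n_k<0$. Define
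$$c_k(t)=\frac{a_k(t)}{(1+t)^{n_k}},\qquad p_a(\omega,\lambda)=\sum_{k=0}^m(-1)^kc_k(\omega^2)\,|\pi_k(j\omega)|^2\lambda^{m-k}.\tag{2}$$
Each $c_k$ is continuous on $[0,\infty]$.

**Theorem 3.1** *Let $\lambda_1,\dots,\lambda_m$ be positive functions of the regular frequencies such that*
$$\lambda_k\asymp|\delta_k|^2,\qquad \sup_\omega\ \lambda_{k+1}/\lambda_k<1.\tag{3}$$
*Then (i) and (ii) are equivalent.*

**(i)** *Some shaped plant $F$ with at most $N$ stable poles has $\sigma_k(F(j\omega))^2=\lambda_k(\omega)$ for all $k$ and all regular $\omega$.*

**(ii)** *Some $a\in\mathcal A_N$ has $c_0>0$ on $[0,\infty]$ and $p_a(\omega,\lambda)=c_0\prod_k(\lambda-\lambda_k(\omega))$ for all regular $\omega$.*

*The implication (i)⇒(ii) does not need (3). Under (3) and (ii), suitable weights are*
$$W_2=S_0^{-1}E_2^{-1},\qquad W_1=E_1^{-1}S_1,\tag{4}$$
*where $S_0,S_1$ are spectral factors of the two rational matrices (8), which are computed from $a$ and $\Delta$.*

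**Proof** See Appendix A.

**Equivalent finite dimensional formulation**

To remove the singularities of $p_a$, we rescale it once for each singular value:
$$q_k(\omega,x)=\sum_{i=0}^m(-1)^ic_i(\omega^2)\left|\frac{\pi_i}{\pi_k\,\delta_k^{\,i-k}}(j\omega)\right|^2x^{m-i}.$$
The function inside the modulus is a product of quotients $\delta_l/\delta_{l'}$ with $l\ge l'$, so it belongs to $\mathcal R$. Thus $q_k$ is linear in $a$, and its coefficients are rational in $t$ and continuous on $[0,\infty]$.

**Theorem 3.2** *Assume that the corridors are separated on every band. Then (i) and (ii) are equivalent.*

**(i)** *Some shaped plant of order at most $n_u+N$ meets the corridors.*

**(ii)** *Some $a\in\mathcal A_N$ satisfies, on every closed band and for $k=1,\dots,m$,*
$$(-1)^{k-1}q_k(\omega,u_k^2)>0,\qquad(-1)^kq_k(\omega,\ell_k^2)>0.\tag{5}$$

*Condition (ii) is equivalent to a finite LMI feasibility problem. Its size is polynomial in $m$, $N$, the order of $G$, the number of bands and the degrees of the bounds. From any solution, (4) gives weights satisfying (i).*

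**Proof** See Appendix B.

**Computation** Since $\mathcal A_N$ embeds in $\mathcal A_{N+1}$ without changing the $c_k$, the least order is found by increasing $N$. No frequency grid and no curve fitting are involved.

**Remark** The bound $U_1$ may be omitted on a band by replacing its inequality with $c_0>0$. Likewise, $L_m$ may be omitted by using $c_m>0$. By compactness, these inequalities imply the original ones for some large constant $u_1$ and some small constant $\ell_m$. Conversely, every shaped plant obeys such bounds. With $m=1$ and $G=1$, one recovers the magnitude design of [1], on closed bands.

**Interpretation** For $G=I$, the separated plots of order $N$ depend on $(m+1)(N+1)-1$ free parameters. Diagonal filters of order $N$ have only $2N+m$. One state can therefore adjust all the singular values at once.

## 4 Overlapping corridors

The opposite of separation is a single corridor shared by all the singular values. For filters, this case is also convex.

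**Proposition 4.1** *Let $G=I$, and suppose that the $m$ corridors are identical on every band. If the corresponding scalar problem has least order $n_1$, then the least order is $mn_1$. If it has no solution, neither has the matrix problem.*

**Proof** A scalar solution $f$ gives the solution $fI$.

Conversely, write a solution of order $n$ as a right coprime polynomial fraction $PQ^{-1}$ with $Q$ column reduced [17]. The column degrees of $Q$ add up to $n$, so some column $Q_i$ has degree $\nu\le n/m$. The column $P_i$ has the same degree, because the filter is biproper. The ratio $\|P_i(j\omega)\|^2/\|Q_i(j\omega)\|^2$ has degree at most $\nu$ in $t$ and lies between $\sigma_m^2$ and $\sigma_1^2$. Its spectral factor solves the scalar problem. ∎

Mixing the two convex cases produces a hard problem.

**Theorem 4.1** *Let $m=2$ and $G=I$. Suppose that on each band the two corridors are constant, and are either separated or identical. The squares of the bounds and finite band edges are rational numbers written in binary, and $N$ is written in unary. Deciding whether a filter of order at most $N$ meets the corridors is NP-hard.*

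**Proof** See Appendix C.

Narrow corridors can nevertheless be pulled apart without adding states.

**Theorem 4.2** *Let $G$ be biproper, without imaginary poles or zeros. On each band, let $L_k$ and $U_k$ be constants, nonincreasing in $k$, with $1<U_k/L_k\le\rho$. Overlap is allowed. There are explicit separated constant corridors $(L_k',U_k')$ such that:*

1. *if some shaped plant of order $n$ meets $(L_k,U_k)$, then one of order at most $n$ meets $(L'_k,U'_k)$;*
2. $\rho^{-(m-1)/2}L_k\le L_k'<U_k'\le\rho^{(m-1)/2}U_k$.

**Proof** See Appendix D.

Theorem 3.2 applied to $(L_k',U_k')$ thus returns a shaped plant whose order is at most the least order of the original problem. It meets widened corridors whose ratio is at most $\rho^m$.

## 5 Applications

### 5.1 Weights of nearly least order

Theorem 3.2 does not minimize the order of the weights, which may cancel stable dynamics of the plant. The next result controls that order.

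**Corollary 5.1** *Let $G$ be biproper of order $d$, without imaginary poles or zeros, and let the corridors be separated. Let $n^\star$ be the least total order of a pair $W_1,W_2\in\mathcal U$ for which $W_2GW_1$ meets them. The LMIs of Theorem 3.2, written for the plant $I$, yield $W\in\mathcal U$ of order at most $n^\star+2d$ such that $GW$ meets the corridors.*

**Proof** Let $M$ be biproper, without imaginary poles or zeros. By (F2), transposed, $M^\sim M=M_o^\sim M_o$ with $M_o\in\mathcal U$. By (F3), the order of $M_o=(M_o^\sim)^{-1}M^\sim M$ is the number of stable poles of $M^\sim M$. This is at most the order of $M$.

Apply this to $M=W_2GW_1$ for an optimal pair. The filter $F$ of least order given by Theorem 3.2 then has order at most $n^\star+d$. Take $W=G_o^{-1}F$. Its order is at most $n^\star+2d$, and $(GW)^\sim GW=F^\sim F$. ∎

### 5.2 A plant with integrators and an unstable zero

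Let
$$G(s)=\frac1s\operatorname{diag}\Big(1,\frac{s-2}{s+2}\Big).$$
Then $\delta_1=1/s$, $\delta_2=(s-2)/(s(1+s))$ and $n_u=2$. We have $n_1=N$ and $n_2=N-1$, so $N=0$ is impossible.

For $N=1$, choose $a=(t+1,\ 5t+9,\ 4)$. The roots of $p_a$ are
$$\lambda_{1,2}=\frac{5t+9\pm\sqrt{9t^2+10t+17}}{2t(t+1)},$$
and they satisfy (3). One shaped plant of order 3 with this plot is
$$F(s)=\frac1s\begin{bmatrix}2&\frac1{s+1}\\0&\frac{s-2}{s+1}\end{bmatrix}.$$
Hence order 3 is optimal for arbitrarily narrow corridors around these two curves.

With diagonal weights, the required order tends to infinity as the corridors shrink. Indeed, one diagonal entry must follow the upper curve throughout. A uniform limit of rational functions of bounded degree is rational, and $\lambda_1$ is not.

## 6 Conclusion

For separated corridors covering all frequencies:

1. singular value shaping of any proper square plant with nonzero determinant is a finite convex problem, with free poles;
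2. the least order of the shaped plant is obtained exactly;
3. coupled weights can save an unbounded number of states compared with diagonal ones.

With overlapping corridors, the exact problem is NP-hard. The method does not constrain the singular vectors, the condition numbers of the weights or the robust stability margin. Whether the factor $m$ of Theorem 4.2 can be reduced remains open.

## A Proof of Theorem 3.1

**(i) ⇒ (ii)**

Let $\chi$ be a Hurwitz polynomial of degree $N$ divisible by the stable part of the pole polynomial of $F$. Let $M$ be a $k\times k$ minor of
$$F=(W_2E_2)\Delta(E_1W_1).$$

A product of $k$ of the $\delta_i$ with distinct indices belongs to $\pi_k\mathcal R$. By the Cauchy–Binet formula, $M/\pi_k\in\mathcal R$. By (F3), $\chi M$ has no stable pole. Hence $\chi M/(\theta_1\cdots\theta_k)$ has no finite pole, and it is $O(|s|^{n_k})$ at infinity. It is therefore a polynomial of degree at most $n_k$.

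Summing over all $k\times k$ minors, define
$$a_0(\omega^2)=|\chi(j\omega)|^2,\qquad a_k(\omega^2)=\sum_M\left|\frac{\chi M}{\theta_1\cdots\theta_k}(j\omega)\right|^2.$$
Then $a\in\mathcal A_N$ and $c_0>0$ on $[0,\infty]$. The $k$th elementary symmetric function of the $\sigma_i^2$ is $\sum_M|M|^2=|\pi_k|^2c_k/c_0$. This proves (ii).

**(ii) ⇒ (i)**

*Step 1: a companion matrix and its symmetrizer.* Define the even functions
$$e_k(s)=\theta_1\theta_1^\sim\cdots\theta_k\theta_k^\sim\,\frac{a_k(-s^2)}{a_0(-s^2)}.$$
At a regular frequency, $e_k(j\omega)$ is the $k$th elementary symmetric function of $\lambda_1,\dots,\lambda_m$. Let
$$C=\begin{bmatrix}e_1&-1&&\\ \vdots&&\ddots&\\ e_{m-1}&&&-1\\ e_m&0&\cdots&0\end{bmatrix}.$$

Let $V_{ik}$ be the $(i-1)$th elementary symmetric function of the $\lambda_l$ with $l\ne k$. Then $V_{1k}=1$ and $e_i=V_{i+1,k}+\lambda_kV_{ik}$, with $V_{m+1,k}=0$. With $\Lambda=\operatorname{diag}(\lambda_k)$, we have
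$$CV=V\Lambda,\qquad|\det V|=\prod_{k<l}(\lambda_k-\lambda_l).\tag{6}$$
The second identity holds because the columns of $V$ are, up to signs, the coefficient vectors of the polynomials $\prod_{l\ne k}(\lambda-\lambda_l)$.

The entries of $B_0=VV^T$ are symmetric polynomials in the $\lambda_k$, hence polynomials in the $e_k$. So $B_0$ extends to a real, even, symmetric rational matrix in $s$. The same holds for
$$B_1=V\Lambda V^T=CB_0.\tag{7}$$

*Step 2: scaling.* Put $\delta_k'=\theta_k^\sim(1+s)^{\nu_k}$ and $\pi_k'=\delta'_1\cdots\delta'_k$, with $\pi'_0=1$. The function $\delta_k'$ has the same modulus as $\delta_k$ on the imaginary axis. It has no pole or zero in $\operatorname{Re}s>0$. Define
$$D_0=\operatorname{diag}(\pi'_{i-1}\pi_{i-1})_{i=1}^m,\qquad D_1=D_0\Delta,$$
$$H_0=D_0^{-1}B_0(D_0^\sim)^{-1},\qquad H_1=D_1^{-1}B_1(D_1^\sim)^{-1}.\tag{8}$$

At regular frequencies, $H_0=X_0X_0^*$ and $H_1=X_1X_1^*$, where
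$$X_0=D_0^{-1}V,\qquad X_1=D_1^{-1}V\Lambda^{1/2}.$$
The largest term of $V_{ik}$ is $\lambda_1\cdots\lambda_{i-1}$ if $k\ge i$, and $\lambda_1\cdots\lambda_i/\lambda_k$ if $k<i$. By (3),
$$|(X_0)_{ik}|\lesssim\min(1,\lambda_i/\lambda_k),\qquad |(X_1)_{ik}|\lesssim\min(1,\lambda_i/\lambda_k)\sqrt{\lambda_k/\lambda_i}\le1.$$

By (3) and (6),
$$|\det V|\asymp\prod_k\lambda_k^{m-k}\asymp\prod_k|\delta_k|^{2(m-k)}=|\det D_0|.$$
Thus $|\det X_0|\asymp1$. Since $\lambda_k\asymp|\delta_k|^2$, also $|\det X_1|\asymp1$.

The rational matrices $H_0,H_1$ and their inverses are therefore bounded and positive definite on the whole imaginary axis. By (F2), $H_0=S_0S_0^\sim$ and $H_1=S_1S_1^\sim$ with $S_0,S_1\in\mathcal U$.

*Step 3: singular values.* The weights (4) give $F=S_0^{-1}\Delta S_1$. Put $Y=D_0S_0$, so that $YY^\sim=B_0$ and $F=Y^{-1}D_1S_1$. By (7),
$$FF^\sim=Y^{-1}B_1(Y^\sim)^{-1}=Y^{-1}CY.\tag{9}$$
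The squared singular values of $F(j\omega)$ are the eigenvalues of $C(j\omega)$, namely the $\lambda_k$.

*Step 4: order.* Multiplying (9) on the left by $F^{-1}$ gives
$$F^\sim=S_1^{-1}\,(D_1^{-1}CD_0)\,S_0.$$
The stable poles of $F$ mirror the poles of $F^\sim$ in $\operatorname{Re}s>0$. By (F3), these are the poles of $D_1^{-1}CD_0$ in that half plane.

The superdiagonal entries of this matrix are $-\delta_i'$, which are analytic there. Its other nonzero entries are in the first column, and equal
$$\frac{e_i}{\pi'_{i-1}\pi_i}=\frac{\theta_i^\sim\,a_i(-s^2)}{(1+s)^{2(\nu_1+\dots+\nu_{i-1})+\nu_i}}\cdot\frac1{a_0(-s^2)}.$$
The first factor is analytic in $\operatorname{Re}s>0$. So every minor, multiplied by $a_0(-s^2)$, is analytic there.

The even polynomial $a_0(-s^2)$ has degree $2N$ and no imaginary zero. It has exactly $N$ zeros in $\operatorname{Re}s>0$. By (F3), $F$ has at most $N$ stable poles. ∎

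## B Proof of Theorem 3.2

At a regular frequency,
$$p_a(\omega,x|\delta_k|^2)=|\pi_k|^2|\delta_k|^{2(m-k)}\,q_k(\omega,x).$$
If $p_a=c_0\prod_l(\lambda-\lambda_l)$, it follows that
$$q_k(\omega,x)=c_0\prod_{l=1}^m\frac{x|\delta_k|^2-\lambda_l}{|\delta_{\min(k,l)}|^2}.\tag{10}$$

**(i) ⇒ (ii)**

Take $a$ from Theorem 3.1, with $\lambda_l=\sigma_l^2$. By (1) and separation,
$$\lambda_l-U_k^2\ge(\kappa^2-1)L_l^2\quad(l<k),\qquad U_k^2-\lambda_l\ge(1-\kappa^{-2})U_k^2\quad(l\ge k),$$
$$\lambda_l-L_k^2\ge(\kappa^2-1)L_l^2\quad(l\le k),\qquad L_k^2-\lambda_l\ge(1-\kappa^{-2})L_k^2\quad(l>k).$$

For $x=u_k^2$, exactly $k-1$ factors of (10) are negative. For $x=\ell_k^2$, exactly $k$ are negative. All factors, and $c_0$, are bounded away from zero uniformly in $\omega$. By continuity, (5) holds on the closed bands.

**(ii) ⇒ (i)**

By compactness, (5) remains true with $\kappa\ell_k$ and $u_k/\kappa$ in place of $\ell_k$ and $u_k$, for some $\kappa>1$ close to 1. At each regular frequency, $p_a$ then changes sign across each of the $m$ disjoint intervals $(\kappa^2L_k^2,\ U_k^2/\kappa^2)$. It has exactly one root $\lambda_k$ in each. These roots satisfy (3).

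For $k=1$ and $x=u_1^2$, every factor of (10) lies in $(0,u_1^2]$. Hence $c_0\ge q_1(\omega,u_1^2)/u_1^{2m}$. By continuity, $c_0>0$ on $[0,\infty]$. Theorem 3.1 now gives (i).

**Reduction to LMIs**

Substitute $t=v/(1-v)$ and clear the fixed denominators, which do not vanish on the band. Each inequality in (5) becomes $f(v)>0$ on an interval $[\alpha,\beta]\subset[0,1]$. Here $f$ is a polynomial whose coefficients are linear in $a$. By homogeneity, we may require $f\ge1$ instead.

If $\deg f\le2\nu$, the Markov–Lukács theorem [18] says that $f\ge1$ on $[\alpha,\beta]$ exactly when
$$f-1=s_0+(v-\alpha)(\beta-v)s_1,$$
with $s_0,s_1$ sums of squares of degrees at most $2\nu$ and $2\nu-2$. In terms of Gram matrices, this is an LMI with linear equality constraints. There are $2m$ such conditions per band, each of polynomial size. ∎

## C Proof of Theorem 4.1

We reduce from the NP-complete problem PARTITION [19]. Given positive integers $w_1,\dots,w_r$, it asks for a *balanced* sign vector $\xi\in\{\pm1\}^r$, meaning $\sum_k\xi_kw_k=0$.

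We may assume that $r\ge3$ is odd. If $r$ is even, append $2w,w,w$ with $w>\sum_kw_k$; these three numbers must cancel among themselves. Put $N=3r-1$ and $\eta=1/(4\sum_kw_k)$.

All parameters below are computable rational numbers of polynomial bit length, and are independent of $\xi$.

**Step 1: a family of polynomials.** Let
$$Z(t)=\prod_{k=1}^r(t-k),\qquad M(t)=\prod_{i=r+1}^{3r+1}(t-i),\qquad b_\xi=M\sum_{k=1}^r\xi_kw_k\frac{Z}{t-k}.$$
Then $\deg b_\xi\le N$ exactly when $\xi$ is balanced. Also $|b_\xi(k)|=h_k:=w_k|M(k)Z'(k)|$ for $1\le k\le r$.

These are nonzero integer polynomials with uniformly bounded coefficients. So we can choose an integer $T\ge3r+3$ such that $|b_\xi|\ge1$ on $[T-1,\infty)$ for all $\xi$. Replacing $\xi$ by $-\xi$, we consider only balanced vectors with $b_\xi\ge1$ there.

For $0<\varepsilon\le1/N$, to be fixed later, put $t_i=T+i\varepsilon$ and
$$f=\prod_{i=1}^N(t-t_i),\qquad y=\prod_{i=1}^{r-1}(t-t_i),\qquad g=y\,(\varphi-AZ^2).$$
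Here $\varphi$ is the polynomial of degree less than $r$ determined by
$$4f(k)g(k)=(1-\eta^2)h_k^2,\qquad1\le k\le r.$$
Both $f$ and $g$ have degree $N$. Since $N$ and $r-1$ are even, $f$ and $y$ are positive outside $[t_1,t_N]$, and at least 1 outside $(T-1,T+2)$. On $[t_1,t_N]$ we have $|f|\le N\varepsilon$.

The coefficients of $f,y,\varphi$ are bounded uniformly in $\varepsilon$. We can therefore make the following choices in order, the first three independently of $\varepsilon$.

1. Choose neighbourhoods of $1,\dots,r$, of radius less than $1/2$, on which $b_\xi^2-4fy\varphi>0$. This is possible because its value at $k$ is $\eta^2h_k^2$.
2. Choose $A>0$ such that $\varphi-AZ^2\le-1$ for all other $t\ge0$. Let $C_1\ge1$ bound $|g|$ on $[T-1,T+2]$.
3. Choose $K>C_1+2+2\max_kh_k$ such that $fK^2+b_\xi K+g\ge f$ for $t\ge0$ outside $(T-1,T+2)$.
4. Put $\varepsilon=1/(5NK^2)$.

The discriminant $b_\xi^2-4fg$ is positive for all $t\ge0$. In the chosen neighbourhoods, this follows from choice 1. On $[t_1,t_N]$, it is at least $1-4N\varepsilon C_1$. Elsewhere, $fg<0$. Its coefficient of $t^{2N}$ is also positive.

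On $[T-1,T+2]$ we have $fK^2+b_\xi K+g\ge K-C_1-N\varepsilon K^2\ge1$. Together with choice 3, this bounds from below the leading coefficient in $x$ of
$$P_\xi=f\,(Kx+1)^2+b_\xi\,x(Kx+1)+g\,x^2.\tag{11}$$
This quadratic has discriminant $b_\xi^2-4fg$. Its two roots are thus real, distinct and uniformly bounded on $t\in[0,\infty]$.

Choose $R\ge2$ such that they have modulus at most $R-1$, and put $\lambda=R+x$. By Theorem 3.1, the roots in $\lambda$ are the squared singular values of a filter of order at most $N$.

It is convenient to use $z=K+1/x$, in which the root equation is $fz^2+b_\xi z+g=0$.

**Step 2: the corridors.** On $[0,\infty]$, impose $1/2<\lambda_2\le\lambda_1<2R$. Let $\tau>0$ be a small tolerance, fixed in Step 3. Add narrow bands around the following values of $t$.

* **(a)** At $t_i$, for $1\le i\le N$, require $|\lambda_1-R|<\tau$. If $i\le r-1$, also require $|\lambda_2-(R-1/K)|<\tau$. Otherwise require $1/2<\lambda_2<R-1/(2K)$.
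* **(b)** At $i=r+1,\dots,3r+1$, the roots of $P_\xi$ are $z=\pm\sqrt{-g(i)/f(i)}$, independently of $\xi$. Put the two singular values in disjoint corridors of width at most $\tau$, in $\lambda$, around the corresponding values.
* **(c)** At $k=1,\dots,r$, put $z_k=h_k/(2f(k))$. Require both roots to satisfy $|z|<(1+2\eta)z_k$. This interval avoids $z=K$, so it is a common corridor in $\lambda$.

Every $P_\xi$ satisfies these conditions at the stated points. For (a), its roots are $z=\infty$ and $z=-g/b_\xi$. The latter has modulus at most $C_1<K$, and vanishes when $i\le r-1$. For (c), its roots have moduli $(1\pm\eta)z_k$.

The coefficients of $P_\xi$ and the inverse of its leading coefficient are bounded by numbers of polynomial bit length near these points. Hence band widths of polynomial bit length preserve all the conditions. A balanced $\xi$ therefore gives a filter that meets the corridors.

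**Step 3: the converse.** Suppose that a filter of order at most $N$ meets the corridors. By Theorem 3.1, its squared singular values are the roots of a polynomial of the form (11), with some coefficients $\hat f,\hat b,\hat g$ of degree at most $N$. Normalize their largest coefficient to have modulus 1.

Below, $O(\cdot)$ hides constants of polynomial bit length that do not depend on $\tau$. We choose $\tau$ small enough relative to them.

By (a), $\hat f(t_i)=O(\tau)$ for all $i$, and $\hat g(t_i)=O(\tau)$ for $i\le r-1$. Division with remainder gives, coefficientwise,
$$\hat f=\alpha f+O(\tau),\qquad\hat g=y\,g_1+O(\tau),\qquad\deg g_1\le2r.$$

By (b), at $2r+1$ points we have $\hat b=O(\tau)$ and $\hat g=(g/f)\hat f+O(\tau)$. Interpolation then gives
$$\hat g=\alpha g+O(\tau),\qquad\hat b=M\beta+O(\tau),\qquad\deg\beta\le r-2.$$

By (c), $|\hat b(k)|\le3z_k|\hat f(k)|$ for $1\le k\le r$. Hence $\beta=O(|\alpha|+\tau)$. The normalization forces $1/|\alpha|=O(1)$, so we may divide by $\alpha$ and assume $\alpha=1$.

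At $t=k$, the two roots in $z$ are real. Their product is $(1-\eta^2)z_k^2+O(\tau)$, and each has modulus less than $(1+2\eta)z_k$. So they have the same sign, and each has modulus at least $(1-3\eta)z_k$. Consequently,
$$\frac{\beta(k)}{Z'(k)}=\xi_kw_k(1+\zeta_k)+O(\tau),\qquad \xi_k=\pm1,\quad|\zeta_k|\le3\eta.$$

Since $\deg\beta\le r-2$, Lagrange's formula gives $\sum_k\beta(k)/Z'(k)=0$. Therefore
$$\Big|\sum_k\xi_kw_k\Big|\le\frac34+O(\tau)<1.$$
The left side is an integer, so $\xi$ is balanced. ∎

## D Proof of Theorem 4.2

Write $e_k(x)$ for the $k$th elementary symmetric function of a vector $x$. For positive nonincreasing $x,\gamma\in\mathbb R^m$, define the nonincreasing vector $x\boxtimes\gamma$ by
$$e_k(x\boxtimes\gamma)=e_k(x)\,e_k(\gamma)\Big/\binom mk.$$

By Szegő's composition theorem [20], for fixed positive $\gamma$ this linear operation on polynomials preserves real-rootedness. Thus $x\boxtimes\gamma$ is well defined, and its entries are positive. The operation is symmetric and homogeneous in each argument, and $x\boxtimes(1,\dots,1)=x$.

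Two monic real-rooted polynomials of degree $m$ weakly interlace exactly when all their nonzero real linear combinations are real-rooted [21]. So $\boxtimes$ preserves weak interlacing. In an interlacing pair, the vector with the larger sum is the larger one entry by entry.

Increasing one entry of $x$ produces an interlacing pair and increases $e_1$. Changing entries one at a time shows that $\boxtimes$ is monotone in each argument.

Take $\gamma_k=\rho^{m+1-2k}$ and put $\Gamma x=x\boxtimes\gamma$. Monotonicity in $\gamma$ gives
$$\rho^{-(m-1)}x\le\Gamma x\le\rho^{m-1}x.\tag{12}$$
The vectors $\gamma$ and $\rho^{-2}\gamma$ weakly interlace, hence so do $\Gamma x$ and $\rho^{-2}\Gamma x$. This gives the known mesh property (see [22])
$$(\Gamma x)_{k+1}\le\rho^{-2}(\Gamma x)_k.\tag{13}$$

On each band define $L'^2=\Gamma(L^2)$ and $U'^2=\Gamma(U^2)$, with squares taken entrywise. Monotonicity and homogeneity give $L'<U'\le\rho L'$. With (13), we get
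$$U'_{k+1}\le\rho L'_{k+1}\le L'_k,$$
so the new corridors are separated. Assertion 2 follows from (12).

Now let $F$ have $N$ stable poles and meet the original corridors, and take $a\in\mathcal A_N$ from Theorem 3.1. Multiply each $a_k$ by $e_k(\gamma)/\binom mk$. The new tuple is still in $\mathcal A_N$ and has the same $c_0$. Its roots form the vector $\Gamma(\sigma^2)$, which satisfies (3) by (12) and (13).

By Theorem 3.1, these roots are the squared singular values of a shaped plant with at most $N$ stable poles. By monotonicity and homogeneity, that plant meets the new corridors with the same $\kappa$. This proves assertion 1. ∎
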